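# A Short Analysis of Reduced Hessian BFGS Methods for Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short, self-contained proof of the theorem of Byrd and Nocedal on reduced Hessian successive quadratic programming with BFGS updating and backtracking. The theorem says that a regular minimizer satisfying the second order sufficiency conditions attracts nearby iterates at an R-linear rate, whatever the positive definite Hessian approximation. We keep its hypotheses: the weight in the merit function has reached a final value, large enough in the case of Fletcher's function, and near the solution the merit function does not rise above its current value along an accepted step. The proof shows that one quantity, the gap in the merit function times an exponential of the trace–determinant potential, contracts by a fixed factor at every iteration. The $\ell_1$ and Fletcher functions are treated together. If the null space bases have summable errors, a comparison with the optimal value then gives two-step Q-superlinear convergence, both for Fletcher's function with a large weight and for the $\ell_1$ function with a second order correction or a safeguarded watchdog.

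**Key words.** constrained optimization, reduced Hessian methods, BFGS update, merit functions, Maratos effect

**AMS subject classification.** 65K05, 90C53, 90C55

## 1. Introduction.

This paper concerns reduced Hessian successive quadratic programming for the problem

$$\min_{x\in\mathbf R^n} f(x)\quad\text{subject to}\quad c(x)=0, \tag{1.1}$$

with smooth $f:\mathbf R^n\to\mathbf R$ and $c:\mathbf R^n\to\mathbf R^t$, $t<n$. Each iteration adds a Newton step toward feasibility to a quasi-Newton step tangent to the constraints, and backtracks along the sum until a merit function has decreased enough. The reduced Hessian of the Lagrangian is approximated by a BFGS matrix $B_k$.

The analyses of Coleman and Conn (1984) and Nocedal and Overton (1985) require a good initial matrix. Byrd and Nocedal (1988) removed this requirement, as Powell (1976) had done for convex unconstrained problems. Their main result, Theorem 4.3 of their report together with Theorem 4.4 for Fletcher's function, is local R-linear convergence from any positive definite matrix, under hypotheses recalled in §4. They derive superlinear rates from it. Our aim is a simpler proof of these results.

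The original proof imports a theorem of Byrd and Nocedal (1989), which uses the potential $\psi(B)=\operatorname{tr}B-\ln\det B$ to show that a fixed fraction of the iterations are "good". These iterations are counted, and descent is proved separately for each merit function. The local behavior of the merit functions is obtained from the Kuhn–Tucker matrix and a block diagonalization of the Hessian of Fletcher's function. Superlinear convergence takes a lemma on the decrease of the Lagrangian, three further calculations, and results from several other papers.

For unconstrained problems, counting has since been replaced by averaging. The work closest to ours is Theorem 4.12 of Rodomanov (2024). He treats accepted and rejected unit steps separately, bounds the progress by an exponential of a term in the recursion for $\psi$, and applies Jensen's inequality over the whole run. Jin, Jiang and Mokhtari (2024) and Ding, Jin, Yang and Zhou (2026) average in a similar way for Wolfe line searches, and Jin and Yu (2027) transfer such bounds to linear constraints with feasible iterates. These papers do not treat nonlinear constraints.

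Our argument has three parts.

1. One descent estimate covers every iteration and both merit functions (§3). With $\exp(\xi)\ge1+\xi$, it shows that $[\varphi(x_k)-\varphi(x_*)]\exp(\theta\psi(B_k))$ decreases Q-linearly near the solution, for the merit function $\varphi$ and some $\theta>0$. No iterations are classified, counted or averaged.
2. One Taylor expansion supplies the local geometry (§4).
3. The same expansion shows that a trial point is accepted once its gap is a small fraction of the current gap. This test settles all three superlinear results (§5).

The potential, its recursion and the argument for Theorem 5.1 come from Byrd and Nocedal (1989). We write the recursion as in Lemma 2.1 of Rodomanov (2024), and our descent estimate adapts his exponential bound, with a tangent line in place of Jensen's inequality. Kumada, Marumo and Takeda (2027) combine a function gap and a matrix error in one potential for a different BFGS method. That a fast step is eventually accepted is a known principle; see Bonnans (1989) and, without constraints, Facchinei (1995). The two-step estimate goes back to Powell (1978). Everything we use beyond calculus and linear algebra is proved below.

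**Notation.** Let $g=\nabla f$, $A=[\nabla c_1,\dots,\nabla c_t]$ and $L(x,\lambda)=f(x)+\lambda^Tc(x)$. The least squares multiplier is $\hat\lambda=-(A^TA)^{-1}A^Tg$, with Jacobian $\hat\lambda'$. A subscript $k$ denotes evaluation at $x_k$, and $e_k=x_k-x_*$. Unmarked norms are Euclidean.

## 2. Reduced Hessian Methods with Line Search

Let the columns of $Z_k$ be any orthonormal basis of the null space of $A_k^T$, and let $p_k=Z_k^Tg_k$. The search direction is

$$d_k=Z_kz_k+v_k,\qquad z_k=-B_k^{-1}p_k,\qquad v_k=-A_k(A_k^TA_k)^{-1}c_k. \tag{2.1}$$

The merit function $\varphi$ is either the $\ell_1$ function or Fletcher's function,

$$\phi_\mu=f+\mu\|c\|_1,\qquad \Phi_\nu=f+\hat\lambda^Tc+\tfrac12\nu\|c\|^2. \tag{2.2}$$

We put $N=\|c\|_1$ in the first case and $N=\|c\|^2$ in the second. Let $-\Delta_k$ be the directional derivative of $\varphi$ at $x_k$ along $d_k$. Since $A_k^Td_k=-c_k$ and $g_k^Td_k=-z_k^TB_kz_k+\hat\lambda_k^Tc_k$, the two cases give

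$$\Delta_k=z_k^TB_kz_k+\mu\|c_k\|_1-\hat\lambda_k^Tc_k,\qquad \Delta_k=z_k^TB_kz_k+\nu\|c_k\|^2-c_k^T\hat\lambda_k'd_k. \tag{2.3}$$

The weight, initially positive, is governed by a constant $\rho>0$ and the thresholds

$$\bar\mu_k=\|\hat\lambda_k\|_\infty,\qquad \bar\nu_k=\frac{c_k^T\hat\lambda_k'd_k-\frac12z_k^TB_kz_k}{\|c_k\|^2}. \tag{2.4}$$

It is kept if it exceeds the threshold by at least $\rho$, and is otherwise reset to the threshold plus $2\rho$. (If $c_k=0$, $\nu$ is kept.) Each reset adds more than $\rho$, so the weight is eventually constant when the thresholds are bounded above. For both functions this rule gives

$$\Delta_k\ge\tfrac12z_k^TB_kz_k+\rho N_k. \tag{2.5}$$

**Algorithm 2.1**

Choose $\eta\in(0,\frac12)$, $0<\tau<\tau'<1$, a point $x_1$ and a symmetric positive definite $B_1$. For $k=1,2,\dots$:

(1) Compute $d_k$, adjust the weight, and set $\alpha=1$.

(2) Replace $\alpha$ by a number in $[\tau\alpha,\tau'\alpha]$ until

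$$\varphi(x_k+\alpha d_k)\le\varphi(x_k)-\eta\alpha\Delta_k. \tag{2.6}$$

Set $\alpha_k=\alpha$ and $x_{k+1}=x_k+\alpha_kd_k$.

(3) Form

$$s_k=Z_k^T(x_{k+1}-x_k),\qquad y_k=Z_k^T[\nabla_xL(x_k+Z_ks_k,\lambda_k)-\nabla_xL(x_k,\lambda_k)]. \tag{2.7}$$

If $s_k=0$, keep $B_k$. Otherwise set

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{2.8}$$

Here $\lambda_k$ is any multiplier estimate, such as $\hat\lambda_k$, that near the solution satisfies

$$\|\lambda_k-\lambda_*\|\le\gamma_\lambda\|e_k\| \tag{2.9}$$

for a constant $\gamma_\lambda$. Note that $s_k=\alpha_kz_k$.

## 3. Global Behavior of the Algorithm

For positive definite $B$, and for vectors with $y^Ts>0$, define

$$\psi(B)=\operatorname{tr}B-\ln\det B,\qquad a(s,y)=\frac{\|y\|^2}{y^Ts}-\ln\frac{y^Ts}{\|s\|^2}-1. \tag{3.1}$$

Since $\xi-\ln\xi\ge1$ for $\xi>0$, we have $\psi>0$. We also have $a\ge0$, because $y^Ts/\|s\|^2\le\|y\|^2/y^Ts$ by the Cauchy–Schwarz inequality.

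**Lemma 3.1** *If $B$ is positive definite and $y^Ts>0$, the BFGS update $B_+$ is positive definite and*

$$\psi(B_+)=\psi(B)+a(s,y)-a(s,Bs). \tag{3.2}$$

**Proof:** The trace changes by $\|y\|^2/y^Ts-\|Bs\|^2/s^TBs$. As $B_+s=y$, the update can be written

$$B_+-\frac{B_+ss^TB_+}{s^TB_+s}=B-\frac{Bss^TB}{s^TBs}.$$

Thus, in an orthonormal basis beginning with $s/\|s\|$, the matrices $B_+$ and $B$ have the same Schur complement with respect to their first diagonal entries. Those entries are $y^Ts/\|s\|^2$ and $s^TBs/\|s\|^2$. Hence $B_+$ is positive definite and $\det B_+/\det B=y^Ts/s^TBs$. □

We write $\psi_k=\psi(B_k)$ and

$$q_k=\frac{s_k^TB_ks_k}{\|s_k\|^2},\qquad \sigma_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k},\qquad a_k=\sigma_k-\ln q_k-1, \tag{3.3}$$

with $q_k=\sigma_k=1$ if $s_k=0$. Then $q_k\le\sigma_k$ and $a_k\ge0$, and $a_k=a(s_k,B_ks_k)$ when $s_k\ne0$.

**Assumptions 3.1** The matrix $B_{k_0}$ is positive definite, the weight is fixed for $k\ge k_0$, and the following hold for those $k$.

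(1) A convex set $D$ contains $x_k$ and the last point rejected by the line search from $x_k$, if there is one. On $D$ the matrix $A$ has full rank, and $c$, $A(A^TA)^{-1}$ and the second derivatives of $f$ and $c$ are bounded. If Fletcher's function is used, $\nabla^2\Phi_\nu$ is also bounded on $D$.

(2) For constants $0<m\le M$ we have $y_k^Ts_k\ge m\|s_k\|^2$ and $\|y_k\|^2\le My_k^Ts_k$.

With $K=M-\ln m-1\ge0$, Lemma 3.1 gives

$$\psi_{k+1}\le\psi_k+K-a_k. \tag{3.4}$$

Since $\exp(K-a_k)\ge1+K-a_k$, it follows that

$$\exp(-a_k)\ge\exp(-K)\,(1+\psi_{k+1}-\psi_k). \tag{3.5}$$

The next lemma shows that $\exp(-a_k)$ also measures the progress of the step. An iteration that makes little progress must therefore lower $\psi$.

**Lemma 3.2** *Under Assumptions 3.1 there is $\gamma>0$, independent of $B_{k_0}$, such that for all $k\ge k_0$*

$$\varphi(x_k)-\varphi(x_{k+1})\ge\eta\alpha_k\Delta_k\ge\gamma\exp(-a_k)\,(\|p_k\|^2+N_k). \tag{3.6}$$

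**Proof:** Drop the index, and let $C\ge1$ denote constants independent of $k$ and $B_{k_0}$. As $s=\alpha z$, we have $\|z\|^2=z^TBz/q$ and $\|p\|^2=\sigma z^TBz$. Also $\|v\|^2\le CN$. Hence (2.5) and $q\le\sigma$ give

$$\|d\|^2\le C\,\frac{1+\sigma}{q}\,\Delta,\qquad \|p\|^2+N\le C(1+\sigma)\Delta. \tag{3.7}$$

Suppose $\alpha<1$, and let $\tilde\alpha\le\alpha/\tau$ be the last steplength rejected. By Taylor's theorem,

$$\varphi(x)-\eta\tilde\alpha\Delta<\varphi(x+\tilde\alpha d)\le\varphi(x)-\tilde\alpha\Delta+C\tilde\alpha^2\|d\|^2.$$

For the $\ell_1$ function this uses $c+\tilde\alpha A^Td=(1-\tilde\alpha)c$. With (3.7) we obtain $\alpha\ge q/[C(1+\sigma)]$, and this bound is also true when $\alpha=1$. Therefore

$$\eta\alpha\Delta\ge\frac{q}{C(1+\sigma)^2}\,(\|p\|^2+N).$$

Finally, $(1+\sigma)^2\le2\exp(\sigma)$ and $q\exp(-\sigma)=\exp(-a_k-1)$. □

**Theorem 3.3** *If Assumptions 3.1 hold and $\{\varphi(x_k)\}$ is bounded below, then $\liminf_{k\to\infty}(\|p_k\|+\|c_k\|)=0$.*

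**Proof:** Otherwise $\|p_k\|^2+N_k\ge\epsilon>0$ for all large $k$. Put $\theta=\epsilon\gamma\exp(-K)$. By (3.5) and (3.6), $\varphi(x_k)+\theta\psi_k$ then falls by at least $\theta$ at each step, although it is bounded below. □

This is the global result of Byrd and Nocedal (1988, Theorems 3.4 and 3.7). Their assumptions do not list the conditions on the rejected points and on $\nabla^2\Phi_\nu$, but their Taylor estimates use them. In the local theorem we verify these conditions.

## 4. Local Convergence

The hypotheses of this section are those of Byrd and Nocedal.

**Assumptions 4.1** The point $x_*$ is a local minimizer of (1.1), and:

(1) $f$ and $c$ are three times continuously differentiable near $x_*$. For the $\ell_1$ function, Lipschitz continuous second derivatives suffice.

(2) $A(x_*)$ has full column rank, so that $\nabla_xL(x_*,\lambda_*)=0$ for some $\lambda_*$.

(3) $W=\nabla^2_{xx}L(x_*,\lambda_*)$ is positive definite on the null space of $A(x_*)^T$.

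**Assumption 4.2** If $x_k$ is close enough to $x_*$, then $\varphi\le\varphi(x_k)$ on the segment from $x_k$ to $x_{k+1}$.

For $x$ near $x_*$, let $Z$ be any orthonormal basis of the null space of $A(x)^T$. By continuity there are $m,M>0$ such that

$$mI\preceq Z^T\nabla^2_{xx}L(x',\lambda)Z\preceq MI \tag{4.1}$$

whenever $x,x'$ are near $x_*$ and $\lambda$ is near $\lambda_*$. Put

$$e=x-x_*,\qquad u=Z^Te,\qquad p=Z^Tg,\qquad G=Z^TWZ,\qquad v=-A(A^TA)^{-1}c.$$

We compare the gap $F(x)=\varphi(x)-\varphi(x_*)$ with the model

$$E(x)=\tfrac12u^TGu+P(x),\qquad P=\begin{cases}\mu\|c\|_1-\lambda_*^Tc&\text{for }\phi_\mu,\\[2pt] \frac12\nu\|c\|^2&\text{for }\Phi_\nu.\end{cases}$$

Unless we say otherwise, the constants in $O(\cdot)$ are independent of the basis, the matrices $B_k$ and the weight.

**Lemma 4.1** *Under Assumptions 4.1, for $x$ near $x_*$,*

$$e=Zu-v+O(\|e\|^2), \tag{4.2}$$

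$$p=Gu+O(\|c\|+\|e\|^2), \tag{4.3}$$

$$F=E+O(\|e\|\|c\|+\|e\|^3). \tag{4.4}$$

*In particular,*

$$\|e\|=O(\|p\|+\|c\|),\qquad \|p\|+\|c\|=O(\|e\|),\qquad F=P+O(\|e\|^2). \tag{4.5}$$

**Proof:** From $c(x_*)=0$ we get $A^Te=c+O(\|e\|^2)$. Substituting in $e=Zu+A(A^TA)^{-1}A^Te$ gives (4.2), and so $e=Zu+O(\|c\|+\|e\|^2)$. Insert this in

$$p=Z^T\nabla_xL(x,\lambda_*)=Z^TWe+O(\|e\|^2)$$

to obtain (4.3). Next, $\varphi=L(x,\lambda_*)+P+O(\|e\|\|c\|)$, the last term being $0$ for $\phi_\mu$ and $(\hat\lambda-\lambda_*)^Tc$ for $\Phi_\nu$. Since $L(x,\lambda_*)=\varphi(x_*)+\frac12e^TWe+O(\|e\|^3)$, the same insertion gives (4.4). The bounds (4.5) follow because $G$ and $G^{-1}$ are bounded, $\|u\|\le\|e\|$ and $c=O(\|e\|)$. □

**Lemma 4.2** *Let Assumptions 4.1 hold and let $0<\epsilon\le1$. If $\mu>\|\lambda_*\|_\infty$, or respectively $\nu\ge2/\epsilon^2$, then near $x_*$ we have $P\ge0$ and*

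$$\|e\|^2=O(E),\qquad \|e\|\|c\|=O(\epsilon E). \tag{4.6}$$

*Consequently, if $\mu>\|\lambda_*\|_\infty$, or respectively $\nu$ is large enough, there are $\gamma_1,\gamma_2>0$ such that near $x_*$*

$$\gamma_1\|e\|^2\le F\le\gamma_2(\|p\|^2+N). \tag{4.7}$$

**Proof:** In both cases $\|c\|^2\le\epsilon^2P\le\epsilon^2E$ near $x_*$; for $\phi_\mu$ this is because $P\ge(\mu-\|\lambda_*\|_\infty)\|c\|_1$. Also $\|u\|^2\le2E/m$, and $\|e\|=O(\|u\|+\|c\|)$ by (4.2). This proves (4.6).

Now (4.4) reads $F=[1+O(\epsilon+\|e\|)]E$, which for small $\epsilon$ gives the left side of (4.7). The right side follows from (4.5), since $P$ is at most a constant times $N$. □

We can now prove the main theorem.

**Theorem 4.3** *Let $\{x_k\}$ be generated by Algorithm 2.1, and let Assumptions 4.1 and 4.2 hold. Suppose that the thresholds (2.4) for the chosen merit function are bounded above, so that the weight has a final value. In the case of Fletcher's function, suppose this value is large enough for (4.7).*

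*Then there are a neighborhood $U$ of $x_*$ and $\theta>0$ with the following property. If $x_{k_0}\in U$, the weight is final at $k_0$, and $B_{k_0}$ is any positive definite matrix, then*

$$F(x_{k+1})\exp(\theta\psi_{k+1})\le\exp(-\theta)\,F(x_k)\exp(\theta\psi_k),\qquad k\ge k_0. \tag{4.8}$$

*Hence $x_k\to x_*$ R-linearly, $\sum_k\|e_k\|<\infty$, and for some $r<1$*

$$\varphi(x_k)-\varphi(x_*)\le r^{k-k_0}[\varphi(x_{k_0})-\varphi(x_*)],\qquad k\ge k_0. \tag{4.9}$$

**Proof:** For the $\ell_1$ function, an iterate close to $x_*$ forces $\mu\ge\|\hat\lambda_k\|_\infty+\rho>\|\lambda_*\|_\infty$. So we may assume (4.7) in both cases.

Let $D$ be the closed ball of radius $(1+2/\tau)\delta$ about $x_*$. Take $\delta$ so small that (4.7), Assumption 4.2 and the bounds in Assumption 3.1(1) hold on $D$, and that (4.1) holds on $D$ for $\|\lambda-\lambda_*\|\le\gamma_\lambda\delta$. Define

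$$U=\{x:\ \|x-x_*\|<\delta,\ F(x)<\gamma_1\delta^2\}.$$

Suppose $x_k\in U$ and $B_k$ is positive definite. On the sphere $\|e\|=\delta$ we have $F\ge\gamma_1\delta^2$. By Assumption 4.2 the segment from $x_k$ to $x_{k+1}$ cannot meet this sphere, so $x_{k+1}\in U$. The last rejected point and the point $x_k+Z_ks_k$ are within $2\delta/\tau$ of $x_k$, hence in $D$. Moreover,

$$y_k=\bar G_ks_k,\qquad \bar G_k=\int_0^1Z_k^T\nabla^2_{xx}L(x_k+\xi Z_ks_k,\lambda_k)Z_k\,d\xi, \tag{4.10}$$

with $mI\preceq\bar G_k\preceq MI$. This gives Assumption 3.1(2), and $B_{k+1}$ is positive definite. By induction, Assumptions 3.1 hold.

Put $\gamma'=\gamma/\gamma_2$ and $\theta=\gamma'\exp(-K)$. By (3.6), (4.7) and then (3.5),

$$F(x_{k+1})\le[1-\gamma'\exp(-a_k)]F(x_k)\le\exp[-\theta(1+\psi_{k+1}-\psi_k)]F(x_k). \tag{4.11}$$

This is (4.8). Since $\psi_k>0$, it implies

$$\gamma_1\|e_k\|^2\le F(x_k)\le\exp[-\theta(k-k_0-\psi_{k_0})]F(x_{k_0}).$$

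Thus the convergence is R-linear, and (4.9) holds with $r=\exp(-\theta/2)$ once $k-k_0\ge2\psi_{k_0}$. The first inequality in (4.11) shows that $F$ decreases strictly until it vanishes. Moving $r$ closer to $1$ therefore covers the finitely many remaining $k$. □

## 5. Superlinear Convergence

We exclude finite termination and work under the following conditions.

**Assumptions 5.1** Assumptions 4.1 hold, $x_k\to x_*$ R-linearly, $B_k$ is positive definite for large $k$, and $\sum_k\|Z_k-Z_*\|<\infty$ for some orthonormal basis $Z_*$ of the null space of $A(x_*)^T$.

The last condition follows from the requirement $\|Z_k-Z_*\|=O(\|e_k\|)$ of Byrd and Nocedal. We put $G_*=Z_*^TWZ_*$.

### 5.1 Consistency of the Matrices

**Theorem 5.1** *Let Assumptions 5.1 hold, with $B_k$ updated by (2.7)–(2.8). Then $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and*

$$(B_k-G_*)s_k=o(\|s_k\|). \tag{5.1}$$

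**Proof:** By (4.10) and (2.9), $\|\bar G_k-G_*\|=O(\|e_k\|+\|e_{k+1}\|+\|Z_k-Z_*\|)$, which is summable. Formula (2.8) is preserved when $B,s,y$ are replaced by $G_*^{-1/2}BG_*^{-1/2}$, $G_*^{1/2}s$, $G_*^{-1/2}y$. We may therefore assume $G_*=I$.

Then $a(s_k,y_k)=O(\|\bar G_k-I\|)$ is summable. Summing (3.2) shows that $\{\psi_k\}$ is bounded and $\sum a_k<\infty$. The first fact keeps the eigenvalues of $B_k$ away from $0$ and $\infty$. Since

$$a_k=(\sigma_k-q_k)+(q_k-\ln q_k-1)$$

is a sum of nonnegative terms, the second gives $q_k\to1$ and $\sigma_k\to1$. Finally, $\|(B_k-I)s_k\|^2=(q_k\sigma_k-2q_k+1)\|s_k\|^2$. □

### 5.2 Acceptance of the Unit Step

Let $\hat x_k=x_k+d_k$, $\hat e_k=\hat x_k-x_*$ and $\kappa=\frac12-\eta$. Each method below tests a trial point $x'$ by

$$\varphi(x')\le\varphi(x_k)-\eta\Delta_k. \tag{5.2}$$

**Lemma 5.2** *Let the hypotheses of Theorem 5.1 hold with a fixed weight. As $k\to\infty$ through the indices for which $s_k$ is a positive multiple of $z_k$,*

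$$d_k=O(\|e_k\|),\qquad c(\hat x_k)=O(\|e_k\|^2),\qquad \hat e_k=O(\|c_k\|)+o(\|e_k\|). \tag{5.3}$$

*If $\mu>\|\lambda_*\|_\infty$, or respectively $\nu$ is large enough, then for large such $k$ every $x'$ with $F(x')\le\kappa E_k$ satisfies (5.2).*

**Proof:** Drop the index. Since $G\to G_*$, (5.1) gives $p=-Bz=-Gz+o(\|z\|)$. Hence $z$ and $d$ are $O(\|e\|)$, and $c(\hat x)=O(\|d\|^2)=O(\|e\|^2)$. Comparison with (4.3) yields

$$z+u=O(\|c\|)+o(\|e\|). \tag{5.4}$$

By (4.2), $\hat e=Z(z+u)+O(\|e\|^2)$, which completes (5.3).

By (4.3) and (5.4), $z^TBz=-p^Tz=u^TGu+O(\|e\|\|c\|)+o(\|e\|^2)$. The remaining terms in (2.3) equal $P+O(\|e\|\|c\|)$ for $\phi_\mu$ and $2P+O(\|e\|\|c\|)$ for $\Phi_\nu$. As $P\ge0$, in both cases

$$\Delta\le2E+O(\|e\|\|c\|)+o(\|e\|^2).$$

With (4.4) and (4.6) this gives $F-\eta\Delta\ge[1-2\eta-O(\epsilon)-o(1)]E$. For small $\epsilon$ and large $k$ the right side is at least $\kappa E$. But (5.2) is the inequality $F(x')\le F-\eta\Delta$. □

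The rate of convergence follows from (5.3). If for all large $k$ the step is $x_{k+1}=\hat x_k+O(\|e_k\|^2)$ with $s_k=z_k$, then $e_{k+1}=O(\|e_k\|)$ and $c_{k+1}=O(\|e_k\|^2)$. Therefore

$$e_{k+2}=O(\|c_{k+1}\|)+o(\|e_{k+1}\|)=o(\|e_k\|). \tag{5.5}$$

### 5.3 Fletcher's Merit Function

**Theorem 5.3** *Let Algorithm 2.1 use Fletcher's function, and let Assumptions 5.1 hold. If the weight is eventually fixed at a large enough value, then $\alpha_k=1$ for all large $k$ and the convergence is two-step Q-superlinear.*

**Proof:** By (5.3), $P(\hat x_k)=o(\|e_k\|^2)$. So (4.5), (5.3) and (4.6) give

$$F(\hat x_k)=O(\|c_k\|^2)+o(\|e_k\|^2)=[O(\epsilon)+o(1)]E_k,$$

where we may take $\epsilon=\sqrt{2/\nu}$. For large $\nu$ and $k$ this is at most $\kappa E_k$. Apply Lemma 5.2 and (5.5). □

### 5.4 The Second Order Correction

From here on $\varphi=\phi_\mu$, and constants may depend on $\mu$. If $x_k\to x_*$, the weight settles at a value $\mu>\|\lambda_*\|_\infty$. For such a weight $P$ is comparable to $\|c\|$, so by (4.5) and (4.6)

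$$\|e\|^2+\|c\|=O(E),\qquad F=O(\|e\|^2+\|c\|). \tag{5.6}$$

The corrected method differs from Algorithm 2.1 in one respect. If $\hat x_k$ fails (5.2), it tests

$$\hat x_k+w_k,\qquad w_k=-A_k(A_k^TA_k)^{-1}c(\hat x_k),$$

and backtracks along $d_k$ only if this point also fails. A corrected step has $s_k=z_k$ and achieves the decrease (3.6) with $\alpha_k=1$. Theorems 3.3 and 4.3 therefore hold with the same proofs.

**Theorem 5.4** *Under Assumptions 5.1 the corrected method eventually stops backtracking, and it converges two-step Q-superlinearly. If the corrected point is tested first at every iteration, then also $\hat e_{k+1}=o(\|\hat e_k\|)$.*

**Proof:** We have $w_k=O(\|e_k\|^2)$ and $c(\hat x_k)+A_k^Tw_k=0$, so

$$c(\hat x_k+w_k)=O(\|e_k\|\|w_k\|). \tag{5.7}$$

By (5.6) and (5.3), $F(\hat x_k+w_k)=O(\|c_k\|^2)+o(\|e_k\|^2)=o(E_k)$. Lemma 5.2 and (5.5) give the first assertion.

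In the second case $x_{k+1}=\hat x_k+w_k$ for large $k$. Since $w_k=O(\|\hat e_k\|)$, we have $e_{k+1}=O(\|\hat e_k\|)$, and $c_{k+1}=o(\|\hat e_k\|)$ by (5.7). Now apply (5.3) at $k+1$. □

### 5.5 The Watchdog Technique

We use Byrd and Nocedal's safeguarded form of the method of Chamberlain, Lemaréchal, Pedersen and Powell (1982). It proceeds in cycles, and the matrix is updated by (2.7)–(2.8) between every two consecutive iterates. A *line search* means step (2) of Algorithm 2.1, started at $\alpha=1$.

**Watchdog cycle from $x_k$**

(1) If $\hat x_k$ satisfies (5.2), set $x_{k+1}=\hat x_k$ and end the cycle.

(2) If $\|p\|+\|c\|$ at $\hat x_k$ exceeds twice its value at $x_k$, find $x_{k+1}$ by a line search from $x_k$ and end the cycle.

(3) Set $x_{k+1}=\hat x_k$ and find $x_{k+2}$ by a line search from $x_{k+1}$. End the cycle if $\varphi(x_{k+1})\le\varphi(x_k)$ or if $x'=x_{k+2}$ satisfies (5.2).

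(4) Find $x_{k+3}$ by a line search from $x_{k+2}$ if $\varphi(x_{k+2})\le\varphi(x_k)$, and from $x_k$ along $d_k$ otherwise. End the cycle.

**Lemma 5.5** *Let Assumptions 4.1 hold, and let a cycle begin at $k_0$ with $B_{k_0}$ positive definite. Suppose that for $k\ge k_0$ the weight is a constant $\mu>\|\lambda_*\|_\infty$ and the iterates stay in a sufficiently small ball about $x_*$. Then $x_k\to x_*$ R-linearly.*

**Proof:** Assumptions 3.1 hold as in the proof of Theorem 4.3. Consider a cycle from $x_k$ to $x_l$. However it ends, there is an index $j$ with $k\le j<l$ such that $s_j$ is a positive multiple of $z_j$ and

$$\varphi(x_j)\le\varphi(x_k),\qquad \varphi(x_l)\le\varphi(x_j)-\eta\alpha\Delta_j,$$

where $\alpha$ is $1$ or the result of a line search from $x_j$. By Lemma 3.2 and (4.7), $F(x_l)\le\exp[-\gamma'\exp(-a_j)]F(x_k)$. Since the cycle has at most three updates, (3.4) gives $\psi_l\le\psi_k+3K-a_j$. So the derivation of (4.8) applies from $k$ to $l$, with $3K$ in place of $K$, and the starting points of the cycles converge R-linearly.

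For the points inside a cycle, the test in step (2) and (4.5) give $e_{k+1}=O(\|e_k\|)$. Then $\gamma_1\|e_{k+2}\|^2\le F(x_{k+2})\le F(x_{k+1})=O(\|e_k\|)$. □

**Theorem 5.6** *Under Assumptions 5.1 the watchdog method takes $x_{k+1}=x_k+d_k$ for all large $k$, and it converges two-step Q-superlinearly.*

**Proof:** Consider the large indices $k$ that begin a cycle and for which $\hat x_k$ fails (5.2). By Lemma 5.2 and (5.6),

$$\kappa E_k<F(\hat x_k)=O(\|c(\hat x_k)\|)+o(E_k).$$

Hence $E_k=O(\|c(\hat x_k)\|)=O(\|e_k\|^2)$. By (5.6), $c_k=O(\|e_k\|^2)$, and so $\hat e_k=o(\|e_k\|)$ by (5.3). In view of (4.5) the cycle does not end in step (2). Thus $x_{k+1}=\hat x_k$, and $E_k=O(\|c_{k+1}\|)=O(E_{k+1})$.

Now (5.3) at $k+1$ and (5.6) give

$$F(\hat x_{k+1})=O(\|e_{k+1}\|^2)=o(\|e_k\|^2)=o(E_k).$$

So $F(\hat x_{k+1})\le\kappa\min(E_k,E_{k+1})$ for large $k$. By Lemma 5.2, $\hat x_{k+1}$ passes the test (5.2) both from $x_{k+1}$ and from $x_k$. The cycle therefore ends in step (3) after two unit steps, and (5.5) applies. □

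## 6. Summary and Conclusions.

The local convergence theorem of Byrd and Nocedal follows from the potential identity (3.2), the descent estimate (3.6) and the expansion in Lemma 4.1. Together they give a quantity that contracts at every iteration, so the good iterates need not be identified. The superlinear results follow from the same identity and the same expansion, because the line search accepts any point whose gap is small compared with the current one.

We have kept the hypotheses of the original theorem, including Assumption 4.2 and, for Fletcher's function, the boundedness of $\{\bar\nu_k\}$. We have not tried to obtain sharp constants.
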